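\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bi}{\mathrm{i}}

\begin{document}
\title[The SDP characterization of the Crawford number]
{A direct proof of the semidefinite programming characterization of the Crawford number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Friedland--Vinzant characterization of the Crawford number by perturbing a single vector, without using convexity of the numerical range. From the same lemma and binary search we obtain their polynomial bound for computing this number, without the ellipsoid method or interior point methods.
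\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For a matrix $C\in\C^{n\times n}$, the \emph{numerical range} and the \emph{Crawford number} are
\[
\W(C)=\{\x^*C\x \ \text{ s.t. } \ \x\in\C^n,\ \|\x\|=1\},
\qquad
\chi(C)=\min\{|z| \ \text{ s.t. } \ z\in\W(C)\}.
\]
The minimum exists because the unit sphere is compact. The distance from any other point $c\in\C$ to $\W(C)$ is $\chi(C-cI_n)$, so it needs no separate treatment.

Stewart \cite{Ste79} used $\chi(C)$ in his perturbation bounds for definite Hermitian pairs. For numerical methods that compute it, see \cite{HTV02,KLV18,Lu20}.

Our purpose is to give a simpler proof of the following theorem of Friedland and Vinzant \cite[Theorem 1]{FV24}, which expresses $\chi(C)$ as the value of a semidefinite program (SDP).

\begin{theorem}\label{thm:SDP}
Write $C\in\C^{n\times n}$ as $A+\bi B$ with $A$ and $B$ Hermitian. With $X$ ranging over the Hermitian $n\times n$ matrices and $u,v,w$ over $\R$, we have
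\begin{equation}\label{eq:SDP}
\begin{aligned}
\chi(C)\ \ =\ \ \min\ \tfrac12(u+w)\ \ \text{\rm s.t.}\ \ \tfrac12(u-w)&=\langle A,X\rangle,\quad v=\langle B,X\rangle,\quad \langle I_n,X\rangle=1,\\
X&\succeq0,\quad \begin{bmatrix}u&v\\ v&w\end{bmatrix}\succeq0.
\end{aligned}
\end{equation}
\end{theorem}

The proof in \cite{FV24} quotes an SDP representation of $\W(C)$ \cite[Lemma 1]{H10}, which in turn quotes the Toeplitz--Hausdorff theorem that $\W(C)$ is convex. Section~\ref{subsec:proof} replaces this chain by one estimate at a vector attaining $\chi(C)$. Both quoted results then follow as consequences.

Friedland and Vinzant also show that $\chi(C)$ can be approximated within $\varepsilon$ in time polynomial in the data and $|\log\varepsilon|$. To do so they rewrite \eqref{eq:SDP} as a bounded real SDP, find inscribed and circumscribed balls for its feasible region, and invoke the bit complexity of the ellipsoid method \cite{GLS81} or of an interior point method \cite{dKV16}. Sections~\ref{subsec:angles} and~\ref{subsec:complexity} prove polynomiality with none of these steps. The only algorithm we quote is Gaussian elimination.

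\subsection{Notation}
For Hermitian $F,G$ we put $\langle F,G\rangle=\tr(FG)$, and write $F\succeq G$ (or $F\succ G$) when $F-G$ is positive semidefinite (or positive definite). Recall that $\langle F,G\rangle\ge0$ if $F,G\succeq0$. The field of Gaussian rationals is $\Q[\bi]$. For $\theta\in\R$ we have $e^{-\bi\theta}C=A_\theta+\bi B_\theta$, where
\[
A_\theta=A\cos\theta+B\sin\theta,\qquad B_\theta=B\cos\theta-A\sin\theta .
\]
We abbreviate $\chi(C)$ to $\chi$.

\section{The characterization and the computation of $\chi(C)$}

\subsection{Proof of Theorem \ref{thm:SDP}}\label{subsec:proof}
The statement of the next lemma is classical, see \cite{Ste79,CH99}, and is usually deduced from the convexity of $\W(C)$. We prove it from the definition of $\chi$. The choice of phase is borrowed from standard proofs of the Toeplitz--Hausdorff theorem, such as \cite{Gus70}.

\begin{lemma}\label{lem:main}
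If $\chi>0$, then $A_\theta\succeq\chi I_n$ for some $\theta\in[0,2\pi]$.
\end{lemma}

\begin{proof}
Take a unit vector $\x$ and an angle $\theta$ with $\x^*C\x=e^{\bi\theta}\chi$. Replacing $C$ by $e^{-\bi\theta}C$, we may assume $\theta=0$. With $P=A-\chi I_n$ we then have $\x^*P\x=\x^*B\x=0$.

Let $\y\in\C^n$. Multiplying $\y$ by a scalar of modulus one, which preserves $\y^*P\y$, we arrange that $\re(\x^*B\y)=0$. For real $t$, put $\x_t=\x+t\y$ and $\x_t^*C\x_t=a+\bi b$ with $a,b\in\R$. Then $b=t^2\,\y^*B\y$, and $a\to\chi>0$ as $t\to0$. So for some constant $K$ and all small $|t|$,
\[
\chi\|\x_t\|^2\ \le\ |a+\bi b|\ \le\ a+\frac{b^2}{2a}\ \le\ \x_t^*A\x_t+Kt^4 .
\]
That is, $\x_t^*P\x_t\ge-Kt^4$. Averaging over $t$ and $-t$ gives $t^2\,\y^*P\y\ge-Kt^4$. Divide by $t^2$ and let $t\to0$ to get $\y^*P\y\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SDP}]
Fix $X\succeq0$ of trace one. The first two constraints say that $\frac12(u-w)+\bi v=\tr(CX)$, so the $2\times2$ block has eigenvalues $\frac12(u+w)\pm|\tr(CX)|$. The least feasible value of $\frac12(u+w)$ for this $X$ is therefore $|\tr(CX)|$. It equals $\chi$ when $X=\x\x^*$ for a unit vector $\x$ attaining $\chi$. It is never smaller: this is trivial if $\chi=0$, and otherwise Lemma~\ref{lem:main} gives
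\[
|\tr(CX)|\ \ge\ \re\big(e^{-\bi\theta}\tr(CX)\big)\ =\ \langle A_\theta,X\rangle\ \ge\ \chi. \qedhere
\]
\end{proof}

To recover the results quoted in \cite{FV24}, let $z=\tr(CX)$ with $X\succeq0$ of trace one. Theorem~\ref{thm:SDP} for $C-zI_n$, with $u=v=w=0$, gives $\chi(C-zI_n)=0$, that is, $z\in\W(C)$. Hence $\W(C)$ is exactly the set of such $z$, and in particular it is convex.

\subsection{Reformulation as a search over angles}\label{subsec:angles}
For a unit vector $\x$ attaining $\chi$ and any $\theta$, we have $\x^*A_\theta\x\le|\x^*C\x|=\chi$. Together with Lemma~\ref{lem:main}, this shows that for $r\ge0$,
\begin{equation}\label{eq:level}
r<\chi\quad\Longleftrightarrow\quad A_\theta\succ rI_n\ \text{ for some }\theta .
\end{equation}
When an angle fails, a vector that witnesses the failure tells us which way to turn. For $r=0$ this idea underlies the definiteness test of Crawford and Moon \cite{CM83}; see also \cite{GHT09}.

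\begin{lemma}\label{lem:turn}
Let $r\ge0$, and let $\y\ne0$ satisfy $\y^*(A_\theta-rI_n)\y\le0$. If $|\varphi|\le\pi/2$ and $A_{\theta+\varphi}\succ rI_n$, then $\varphi\cdot\y^*B_\theta\y>0$.
\end{lemma}

\begin{proof}
Since $A_{\theta+\varphi}=A_\theta\cos\varphi+B_\theta\sin\varphi$ and $0\le\cos\varphi\le1$, we have
\[
r\|\y\|^2\ <\ \y^*A_{\theta+\varphi}\y\ \le\ r\|\y\|^2+\sin\varphi\cdot\y^*B_\theta\y .
\]
The signs of $\sin\varphi$ and $\varphi$ agree.
\end{proof}

A witness comes from the usual \emph{definiteness test} for a Hermitian matrix $M$. Compute its leading principal minors $d_1,\ldots,d_n$, and put $d_0=1$. If all are positive, then $M\succ0$ by Sylvester's criterion. Otherwise let $\ell$ be the first index with $d_\ell\le0$, and write the leading $\ell\times\ell$ block of $M$ as $\left[\begin{smallmatrix}G&\h\\ \h^*&\mu\end{smallmatrix}\right]$. The column vector $\y=(-G^{-1}\h,1,0,\ldots,0)$, whose first part is empty if $\ell=1$, is nonzero and satisfies
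\[
\y^*M\y=\mu-\h^*G^{-1}\h=d_\ell/d_{\ell-1}\le0 .
\]

\begin{example}[$n=2$]
Take $r=1$ and the matrix of \cite[Example 1]{FV24}, for which $\chi\approx1.923$ and
\[
A=\begin{bmatrix}3&1-2\bi\\1+2\bi&3\end{bmatrix},\qquad
B=\begin{bmatrix}1&-2+\bi\\-2-\bi&1\end{bmatrix}.
\]
At $\theta=0$ the test on $A-I_2$ finds $d_1=2$, $d_2=-1$ and $\y=(-\frac12+\bi,1)$. As $\y^*B\y=\frac{25}{4}>0$, Lemma~\ref{lem:turn} excludes every angle in $[-\pi/2,0]$. On the other side, $e^{\bi\theta}=(4+3\bi)/5$ succeeds: the least eigenvalue of $A_\theta$ is $3-\sqrt{29}/5=1.9229\ldots$.
\end{example}

\subsection{Complexity of the Crawford number}\label{subsec:complexity}
Gaussian elimination computes the determinant of a matrix over $\Q[\bi]$ in time polynomial in its bit size, because each intermediate entry is a quotient of two minors of the input \cite{Edm67}. By Cramer's rule, the definiteness test over $\Q[\bi]$, witness included, therefore takes polynomial time.

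The following is the complexity bound of \cite[Theorem 3]{FV24}. We prove it by bisecting on both $r$ and $\theta$ in \eqref{eq:level}. Bisection on $r$ appears in \cite{HTV02}, where each step solves an eigenvalue problem.

\begin{theorem}\label{thm:poly}
For $C\in\Q[\bi]^{n\times n}$ and $0<\varepsilon<1$, a rational number within $\varepsilon$ of $\chi(C)$ can be computed on a Turing machine in time polynomial in $n$, the bit size of $C$, and $|\log\varepsilon|$.
\end{theorem}

\begin{proof}
Let $p=\lceil\log_2(1/\varepsilon)\rceil$. Since $\chi(2^pC)=2^p\chi(C)$, we may replace $C$ by $2^pC$ and look for an integer $m$ with $|m-\chi|\le1$. The output is then $2^{-p}m$. Put $N=2+\lceil\tr(C^*C)\rceil$, so that $|\x^*C\x|\le\sqrt{\tr(C^*C)}\le N$ for all unit vectors $\x$. We use the grid of angles
\[
\theta_{kj}=\frac{k\pi}{2}+2\arctan\frac jN,\qquad
e^{\bi\theta_{kj}}=\bi^k\,\frac{N+\bi j}{N-\bi j}\in\Q[\bi]
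\qquad(0\le k\le3,\ \ 0\le j\le N).
\]
For fixed $k$ these increase from $k\pi/2$ to $(k+1)\pi/2$ in steps of at most $2/N$. Call an integer $r\ge0$ \emph{good} if $A_\theta\succ rI_n$ for some grid angle $\theta$. By \eqref{eq:level}, a good $r$ satisfies $r<\chi\le N$. Let $m\le N$ be the least nonnegative integer that is not good. The good integers are then exactly $0,\ldots,m-1$.

We claim that $|m-\chi|\le1$. Either $m=0$ or $m-1$ is good, so $m\le\chi+1$. For the lower bound we may assume $\chi>0$. Take $\theta$ from Lemma~\ref{lem:main} and a grid angle $\theta'$ with $|\theta-\theta'|\le1/N$. Every unit vector $\x$ satisfies
\[
\x^*A_{\theta'}\x\ \ge\ \x^*A_\theta\x-|e^{-\bi\theta}-e^{-\bi\theta'}|\,|\x^*C\x|\ \ge\ \chi-1 .
\]
As $m$ is not good, $m\ge\chi-1$.

Binary search finds $m$ after deciding, for $O(\log N)$ values of $r$, whether $r$ is good. To decide this, treat the four values of $k$ in turn. Maintain an interval of indices, initially $\{0,\ldots,N\}$, that contains every $j$ with $A_{\theta_{kj}}\succ rI_n$. Take a middle index $j$, put $\theta=\theta_{kj}$, and run the definiteness test on $A_\theta-rI_n$. If this matrix is positive definite, then $r$ is good. Otherwise we get a witness $\y$. Keep the indices above $j$ if $\y^*B_\theta\y>0$, and those below $j$ if not. Angles with the same $k$ differ by at most $\pi/2$, so by Lemma~\ref{lem:turn} no successful index is lost. After $O(\log N)$ tests we have found a successful index or emptied the interval. If all four intervals become empty, then $r$ is not good.

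There are $O(\log^2N)$ tests in all. Each uses matrices $A_\theta-rI_n$ and $B_\theta$ over $\Q[\bi]$ that are formed directly from $C$ and the integers $N,k,j,r$, which have $O(\log N)$ bits. Since $\log N$ is bounded by a polynomial in $p$ and the size of the input, so is the total running time.
\end{proof}

The algorithm works in exact arithmetic, so there are no rounding errors to analyze. It was chosen for the brevity of its proof, and we make no claim that it competes in practice with the methods of \cite{KLV18,Lu20}.

\end{document}
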